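# Two-Way Control of TPR and FPR with a Data-Driven Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-way partial AUC measures how far a ROC curve enters the region where the false positive rate (FPR) is at most $p_0$ and the true positive rate (TPR) is at least $q_0$. To use a diagnostic test, one must also name a cutoff in this region. A cutoff chosen from the validation data is generally thought to require a multiplicity adjustment. We prove that, for a single continuous marker under shape conditions, it does not. Apply the unadjusted exact binomial tests at every cutoff, and report the middle of the range that passes. The probability of reporting an unacceptable cutoff is then at most the nominal level, in finite samples. At one-sided level $0.025$, this holds for log-concave marker densities when two binomial variances fixed by the design are at least 5. A rank version holds for every concave ROC curve when they are at least 100. Without shape conditions, we determine the asymptotic minimax price of naming a cutoff: for $\alpha\le0.05$, the normal critical value $z_\alpha$ becomes $2z_{\sqrt{\alpha/2}}$. In balanced designs with level $0.025$ and power $0.9$, the optimal procedure asymptotically needs 53% of the subjects required by the standard test at the best prespecified cutoff.

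**Keywords**: ROC curve; Two-way partial AUC; Co-primary endpoints; Cutoff selection; Minimax power.

## 1 Introduction

A useful diagnostic test must keep FPR low and TPR high together. Yang, Lu, Lyu and Hu [1] built the two-way partial AUC (pAUC) $U(p_0,q_0)$ on this requirement. It is the area under the ROC curve inside the window $\{\mathrm{FPR}\le p_0,\ \mathrm{TPR}\ge q_0\}$, and it is positive exactly when some cutoff meets both constraints strictly. They close by recommending that the window and the sample size be planned together. However, inference on $U$ does not say which cutoff is acceptable. We study how to name one with a guarantee, and how many subjects this takes.

For a cutoff fixed before the study, each constraint may be tested at the full level $\alpha$, by the intersection–union principle [2]. Choosing the cutoff from the same data biases the estimated accuracy [3], and multiplicity adjustments have been developed in response [4, 5]. Greenhouse and Mantel [6] gave a large-sample test that an acceptable cutoff exists, and Schäfer [7] studied the construction of such a cutoff. Order statistics control a single error rate exactly [8]. The finite-sample methods we know for two error rates either share the level between the constraints or the candidate cutoffs, or start from a prespecified candidate [9, 10, 11].

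In this paper, we first show that the adjustment can be dropped. Our procedures report a cutoff whenever *any* cutoff passes the unadjusted tests. They therefore report on every sample on which a prespecified analysis would have succeeded, whichever cutoff had been prespecified. Nevertheless they keep the nominal level in finite samples, for conventional levels, under a shape condition and a lower bound on the permitted error counts (Theorems 4.1 and 4.2). Two earlier observations point this way. Comparing normal means by the overlap of their confidence intervals is conservative [12], and the binormal simulations in [5] show error rates far below nominal.

Second, we find the best possible asymptotic power without any shape condition. Let $\delta$ be the length of the acceptable range of cutoffs in standard errors. The Greenhouse–Mantel test, which names no cutoff, has power $\Phi(\delta-z_\alpha)$. For $\alpha\le0.05$, we construct a procedure that names a cutoff and is asymptotically valid uniformly over all continuous distributions. At smooth ROC curves it has power $\Phi(\delta-2z_{\sqrt{\alpha/2}})$. For $\delta\ge z_{\sqrt{\alpha/2}}$, no valid procedure guarantees more (Theorems 4.3 and 4.4).

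Section 2 describes the geometry, and Section 3 defines the procedures. The theorems appear in Section 4, their sample size consequences in Section 5, and a discussion in Section 6. Proofs are given in the Supplementary Material.

## 2 Graphical representation

The acceptable cutoffs form an interval $[s,t]$, possibly empty, which corresponds to the arc of the ROC curve inside the window. The cutoffs that pass both tests run from some $\hat s$ to some $\hat t$. If the tests have sizes $\alpha_1$ and $\alpha_2$, then $\hat s<s$ with probability $\alpha_1$ and, independently, $\hat t>t$ with probability $\alpha_2$.

**Scenario 1: a notched curve.** Take $p>p_0$ and $q<q_0$. On four consecutive intervals, from left to right, place non-diseased mass $1-p$, diseased mass $1-q$, non-diseased mass $p$ and diseased mass $q$. The ROC curve runs along two edges of the window, just outside it, so no cutoff is acceptable.

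The cutoff after the first interval makes no false negatives, and the cutoff after the third makes no false positives. These two cutoffs pass independently, with probabilities tending to $\alpha_1$ and $\alpha_2$ as $(p,q)\to(p_0,q_0)$. Hence every procedure that reports whenever some cutoff passes has worst-case error at least
$$1-(1-\alpha_1)(1-\alpha_2). \tag{2.1}$$
For unrestricted curves, such procedures need the Šidák adjustment.

**Scenario 2: a straight curve.** The midpoint of the passing range falls below $s$ only if $\hat s$ overshoots $s$ by more than $|\hat t-s|$. Given an overshoot, this is likely only when $\hat s$ is much more variable than $\hat t$. An error on the right needs the opposite relation. The two errors therefore cannot both be near their maxima. Our proofs make this trade-off exact and extend it to curved ROC curves.

## 3 Methodology

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent marker values of diseased and non-diseased subjects. Throughout, $F$ and $G$ are continuous and $p_0,q_0\in(0,1)$. Write $\mathrm{TPR}(c)=1-F(c)$ and $\mathrm{FPR}(c)=1-G(c)$, and put
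$$s=\min\{c:\mathrm{FPR}(c)\le p_0\},\qquad t=\max\{c:\mathrm{TPR}(c)\ge q_0\}.$$

A *procedure* reports either one cutoff $\hat c$ or nothing. Its *power* is the probability that it reports. Its *error* is the probability that it reports a cutoff with $\hat c<s$ or $\hat c>t$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_a=\bar\Phi^{-1}(a)$.

### 3.1 Unadjusted Procedures

Fix $1\le k\le n$ and $1\le l\le m$. A cutoff *passes* if it makes fewer than $k$ false positives and fewer than $l$ false negatives. The two tests have sizes
$$\alpha_1=P\{\mathrm{Bin}(n,p_0)<k\},\qquad \alpha_2=P\{\mathrm{Bin}(m,1-q_0)<l\}.$$
For a prespecified cutoff, the worst-case error is $\max(\alpha_1,\alpha_2)$. The binomial variances at the critical counts are
$$V_1=\frac{(k-1)(n-k+1)}{n},\qquad V_2=\frac{(l-1)(m-l+1)}{m}.$$

Let $\hat s$ be the $k$th largest $Y_j$ and $\hat t$ the $l$th smallest $X_i$. The passing cutoffs form $[\hat s,\hat t)$. The following two procedures report if and only if $\hat s<\hat t$.

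- The **midpoint procedure** reports $(\hat s+\hat t)/2$.
- The **median procedure** reports the middle one of the pooled observations in $[\hat s,\hat t]$. If there are two middle observations, a fair coin chooses between them.

### 3.2 A Distribution-Free Procedure

Put $N=m+n$, $L=\log N$, $\eta=N^{-1/10}$ and
$$\zeta=z_{\sqrt{\alpha/2}}.$$
Standardize the empirical ROC curve as $Z(c)=(Z_1(c),Z_2(c))$, where
$$Z_1(c)=\frac{p_0-\widehat{\mathrm{FPR}}(c)}{\sqrt{p_0(1-p_0)/n}},\qquad Z_2(c)=\frac{\widehat{\mathrm{TPR}}(c)-q_0}{\sqrt{q_0(1-q_0)/m}}.$$
Let $c_a=\min\{c:Z_1(c)-Z_2(c)\ge a\}$. Write the line through $Z(c_{-2L})$ and $Z(c_{2L})$ as $u\cdot z=D$, where $u$ is a unit vector with nonnegative entries. The **line procedure** has three steps.

1. If both entries of $Z(c_0)$ exceed $L$, report $c_0$.
2. Otherwise, if $D\ge2\zeta$ and $|u\cdot Z(c_a)-D|\le\eta$ for all $|a|\le2L$, report $c_a$ with $a=(D-2\zeta)(u_1-u_2)$.
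3. Otherwise report nothing.

Nothing is reported if the samples are too small for $c_{\pm2L}$ to exist.

## 4 Main Theorems

The finite-sample results use one of two shape conditions.

**Assumption 4.1.** *The functions $\log G$ and $\log(1-F)$ are concave.*

**Assumption 4.2.** *The ROC curve is concave. That is, among intervals $I$ with $F(I)+G(I)>0$, the chord slope $F(I)/G(I)\in[0,\infty]$ is nondecreasing in both endpoints of $I$.*

Assumption 4.1 holds whenever both densities are log-concave, and so includes the binormal model with unequal variances. Assumption 4.2 is the usual monotone likelihood ratio condition.

**Theorem 4.1.** *Let Assumption 4.1 hold. Suppose that $\alpha_1,\alpha_2\le0.025$ and $V_1,V_2\ge5$, or that $\alpha_1,\alpha_2\le0.05$ and $V_1,V_2\ge8$. Then the midpoint procedure has error at most $\max(\alpha_1,\alpha_2)$.*

**Theorem 4.2.** *Let Assumption 4.2 hold. Suppose that $\alpha_1,\alpha_2\le\alpha\le0.025$ and $V_1,V_2\ge\max\{100,\,15\log(1/\alpha)\}$. Then the median procedure has error at most $\alpha$.*

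**Remark 4.1.** By (2.1), the shape conditions cannot simply be removed. Theorem 4.1 also needs some condition on the counts. Take $k=l=1$, $m=n$ and $p_0=1-q_0$, with $\alpha_1=\alpha_2=e^{-x}\le0.05$. Let $-Y$ and $X+(x+1/2)/n$ be standard exponential. Each of the two disjoint kinds of error then has probability $\alpha_1\int_0^\infty e^{-|v-1/2|}e^{-v}dv=\alpha_1e^{-1/2}$. The total exceeds $1.21\alpha_1$.

For the asymptotic results, fix $p_0,q_0$ and let $m/N\to\lambda\in(0,1)$. Call a sequence $(F_N,G_N)$ *regular with margin $\delta$* if the following two conditions hold for some constants $f_0,g_0,C>0$.

(i) On $|c-s_N|\le1/C$, the distributions have densities satisfying
$$|f_N(c)-f_0|+|g_N(c)-g_0|\le C(|c-s_N|+N^{-1/2}).$$

(ii) The acceptable range satisfies
$$\frac{t_N-s_N}{\sqrt{\sigma_1^2+\sigma_2^2}}\to\delta,\qquad\text{where}\quad \sigma_1^2=\frac{p_0(1-p_0)}{ng_0^2},\quad \sigma_2^2=\frac{q_0(1-q_0)}{mf_0^2}.$$

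The sequence is *balanced* if $\sigma_1/\sigma_2\to1$.

**Theorem 4.3.** *Let $0<\alpha\le0.05$. The line procedure satisfies*
$$\limsup_{N\to\infty}\ \sup_{F,G\text{ continuous}}\ \mathrm{error}\ \le\alpha .$$
*Along every regular sequence with margin $\delta$, its power tends to $\Phi(\delta-2\zeta)$.*

**Theorem 4.4.** *Let $0<\alpha<1/2$. Consider any procedure, possibly randomized, whose error has upper limit at most $\alpha$ along every regular sequence. For every $\delta\ge\zeta$ and $\varepsilon>0$, there is a balanced regular sequence with margin $\delta$ along which its power has lower limit at most $\Phi(\delta-2\zeta)+\varepsilon$.*

Thus, for $\alpha\le0.05$, one procedure is minimax for all $\delta\ge\zeta$ simultaneously. The sharp critical value $2\zeta$ is $2.00$ at $\alpha=0.05$ and $2.43$ at $\alpha=0.025$.

## 5 Numerical Study

Along a regular sequence with $\delta>0$, the part of the window under the ROC curve is asymptotically a triangle, so $U\sim f_0g_0(t_N-s_N)^2/2$. In the balanced case this gives
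$$\sqrt{mn}\ \sim\ \delta^2\,\frac{\sqrt{p_0(1-p_0)\,q_0(1-q_0)}}{U(p_0,q_0)}.$$
The required sample size is therefore inversely proportional to the two-way pAUC, and the procedure enters only through $\delta^2$.

Table 1 evaluates the limiting powers and involves no simulation. The fourth row is Theorem 4.3. The other rows follow from the asymptotic normality of sample quantiles.

Table 1: Balanced designs with $\alpha=0.025$ and power $0.9$. Here $\alpha'=1-\sqrt{1-\alpha}$.

| Procedure | Limiting power | Required $\delta^2$ | Relative size |
|---|---|---|---|
| Standard test at the best prespecified cutoff | $\Phi(\delta/\sqrt2-z_\alpha)^2$ | 25.8 | 1.00 |
| Free cutoff, Šidák adjustment | $\Phi(\delta-\sqrt2z_{\alpha'})$ | 19.8 | 0.77 |
| Midpoint or median procedure | $\Phi(\delta-\sqrt2z_\alpha)$ | 16.4 | 0.64 |
| Line procedure | $\Phi(\delta-2\zeta)$ | 13.8 | 0.53 |
| Existence test, no cutoff named | $\Phi(\delta-z_\alpha)$ | 10.5 | 0.41 |

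## 6 Discussion

Under the conditions of Theorem 4.1 or 4.2, a study need only prespecify the window and the rule "take the middle of the passing range". This loses no power against any prespecified cutoff and keeps the nominal level.

The guarantee concerns the one reported cutoff of a single marker. It does not certify all passing cutoffs, cover selection among markers, or remove the bias of accuracy estimates at the selected cutoff. The constants 5, 8 and 100 are sufficient and have not been optimized. The line procedure shows that the lower bound is attained, but its tuning is asymptotic and is not intended for small studies. Its optimality is in the worst case over $\sigma_1/\sigma_2$. The best power at a given unbalanced ratio remains open.

---

# Supplementary Material

Section S.1 collects four lemmas. Sections S.2–S.5 prove Theorems 4.1–4.4.

## S.1 Key Lemmas

Put $E_1=-\log G(\hat s)$ and $x_1=-\log(1-p_0)$. Then $E_1$ is the $k$th smallest of $n$ standard exponentials, and $P(E_1>x_1)=\alpha_1$. With $j=k-1$ and $p=1-e^{-x}$, its density is
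$$h(x)=(n-j)\binom nj p^j(1-p)^{n-j}.$$
Define
$$M_1=\max h,\qquad H_1=h(x_1)/\alpha_1,\qquad \rho_1=(1-\alpha_1)H_1/M_1.$$
Since $h$ is log-concave, the hazard of $E_1$ is nondecreasing. Therefore
$$P(E_1>x_1+y)\le\alpha_1e^{-H_1y},\qquad y\ge0. \tag{S.1}$$
Define $M_2,H_2,\rho_2$ in the same way from $E_2=-\log\{1-F(\hat t)\}$ and $x_2=-\log q_0$.

**Lemma S.1.1.** *If $\alpha_i\le0.025$ and $V_i\ge5$, or if $\alpha_i\le0.05$ and $V_i\ge8$, then $\rho_i\ge3.27$. If $\alpha_i\le0.025$ and $V_i\ge100$, then $\rho_i\ge4.9$.*

*Proof.* Take $i=1$ and $V=V_1$. The mode of $h$ is at $p=j/n$, and Stirling's bounds give
$$M_1\le(n-j)/\sqrt{2\pi V}. \tag{S.2}$$
The point $x_1$ lies to the right of the mode, because $j$ is a median of $\mathrm{Bin}(n,j/n)$.

To the right of the mode, write $h(x)=M_1e^{-w^2/2}$ with $w\ge0$, and put $\omega=\log\frac{p(n-j)}{(1-p)j}\ge0$. As a function of $\omega$, the quantity $w^2/2$ vanishes with its first derivative at $0$. Its second derivative is $np(1-p)\in[Ve^{-\omega},Ve^{\omega}]$. Hence
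$$V(e^{-\omega}-1+\omega)\le w^2/2\le V(e^\omega-1-\omega). \tag{S.3}$$

Let $\nu=w/\sqrt V$. For $b=\nu+\nu^2/3$ we have $b-\log(1+b)\le\nu^2/2$. This follows by differentiating in $\nu$ and using $(1+\nu/3)(1+2\nu/3)\le1+b$. The upper bound in (S.3) therefore gives $e^\omega-1\ge\nu+\nu^2/3$.

Also $w\,dw/dx=(n-j)(1-e^{-\omega})$. Together with (S.2), this yields
$$\sqrt{2\pi}\,M_1\frac{dx}{dw}\le\nu+\frac{\nu}{e^\omega-1}\le\nu+\frac1{1+\nu/3}\le(1+\nu/3)^2.$$
Integrating, with $R=\bar\Phi/\phi$, we obtain
$$\frac{M_1P(E_1>x)}{h(x)}\le B(w):=\frac1{\sqrt{2\pi}}\Big\{R(w)+\frac2{3\sqrt V}+\frac{w+R(w)}{9V}\Big\}.$$

The left side is nonincreasing in $x$. At $x_1$ it equals $M_1/H_1=\alpha_1e^{w(x_1)^2/2}$. For any $w_0\ge0$, separating the cases $w(x_1)\le w_0$ and $w(x_1)>w_0$ gives
$$M_1/H_1\le\max\{\alpha_1e^{w_0^2/2},\,B(w_0)\}.$$
The following choices complete the proof.

| $\alpha_1\le$ | $V\ge$ | $w_0$ | $R(w_0)\le$ | $M_1/H_1\le$ |
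|---|---|---|---|---|
| 0.025 | 5 | 2.22 | 0.390 | 0.298 |
| 0.05 | 8 | 1.87 | 0.443 | 0.288 |
| 0.025 | 100 | 2.03 | 0.417 | 0.197 |

□

**Lemma S.1.2.** *Let $K(y)=(1-e^{-y})/y$ for $y>0$.*

*(a) Let $Q$ be a measure on $\mathbb R$ with mass $\pi>0$ and density at most $B$. Suppose $0\le q\le1$, and that $\{q>e^{-v}\}$ has Lebesgue measure at most $\ell v$ for every $v>0$. Then $\int q\,dQ\le\pi K\{\pi/(B\ell)\}$.*

*(b) If $y_1y_2\ge8/3$, then $K(y_1)+K(y_2)\le1$.*

*Proof.* (a) We have
$$\int q\,dQ=\int_0^\infty Q(q>e^{-v})e^{-v}dv\le\int_0^\infty\min(\pi,B\ell v)e^{-v}dv=\pi K\{\pi/(B\ell)\}.$$

(b) Write $1/K(y)=1+y\chi(y)$, where $\chi(y)=(1-e^{-y})^{-1}-y^{-1}$. The function $\chi$ is the mean of the density proportional to $e^{yv}$ on $[0,1]$, so it increases from $1/2$. The claim is equivalent to $y_1y_2\chi(y_1)\chi(y_2)\ge1$. It thus suffices to show $\chi(y_1)\chi(y_2)\ge3/8$. Assume $y_1\le y_2$.

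- If $y_1\le0.72$, then $y_2\ge3.7$, and the product exceeds $0.5\times0.755$.
- If $0.72\le y_1\le1.2$, then $y_2\ge2.22$, and it exceeds $0.559\times0.671$.
- If $y_1\ge1.2$, we use $y_2\ge1.63$, and it exceeds $0.597\times0.630$.

Each of these numbers exceeds $3/8$. □

**Lemma S.1.3.** *For $y\ge0$,*
$$e^{-y}+\frac12\int_0^y\exp\Big\{-v-\frac53(\sqrt y-\sqrt v)^2\Big\}dv\le e^{-y/2}.$$

*Proof.* Let $y>0$. Let $T$ have density $2\tau$ on $[0,1]$, put $W=\frac58+\frac83(T-\frac58)^2$, and let $W'$ be uniform on $[1/2,1]$. After the substitution $v=y\tau^2$, the claim reads $\mathbb Ee^{-yW}\le\mathbb Ee^{-yW'}$. Since $e^{-yw}=y^2\int(x-w)_+e^{-yx}dx$, it suffices to show $\mathbb E(x-W)_+\le\mathbb E(x-W')_+$ for all $x$.

For $x\le5/8$ the left side is zero. For $x=5/8+b$ with $0\le b\le3/8$, the arithmetic–geometric mean inequality gives
$$\mathbb E(x-W)_+=\tfrac53\sqrt{3/8}\;b^{3/2}\le16\sqrt{(b/3)^3/8}\le(b+\tfrac18)^2=\mathbb E(x-W')_+.$$
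For $x\ge1$, the right side has slope $1$ and the left side has slope at most $1$. □

**Lemma S.1.4.** *Let $\zeta\ge1$, and let $u$ be a unit vector with nonnegative entries. If $u_1x+u_2y\ge2\zeta/(u_1+u_2)$, then $\bar\Phi(x)\bar\Phi(y)\le\bar\Phi(\zeta)^2$.*

*Proof.* Let $\psi=\phi/\bar\Phi$ and $\mu(x)=(\log\psi)'(x)=\psi(x)-x>0$. The function $\mu$ is convex [13].

*Reduction to $\zeta=1$.* For $x>0$, the quantity $x\mu(x)$ is the mean of the density proportional to $e^{-v-v^2/(2x^2)}$ on $v>0$, so it increases with $x$. For $x\le0$ it is nonpositive. Hence the derivative of $\psi(b\zeta)/\psi(\zeta)$ in $\zeta$ has the sign of $b-1$. It follows that
$$\Psi_\zeta(a)=\int_1^a\frac{\psi(b\zeta)}{\psi(\zeta)}\,db$$
is nondecreasing in $\zeta$ for each real $a$. The desired conclusion is equivalent to $\Psi_\zeta(x/\zeta)+\Psi_\zeta(y/\zeta)\ge0$. So we may take $\zeta=1$.

*A comparison curve.* For $0\le\tau\le1$, put $x_\tau=2-(1-\tau)^2$ and $y_\tau=2-(1+\tau)^2$. We claim that
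$$\bar\Phi(x_\tau)\bar\Phi(y_\tau)\le\bar\Phi(1)^2=0.02517\ldots \tag{S.4}$$
Equality holds at $\tau=0$. The left side is nonincreasing wherever $(1-\tau)\psi(x_\tau)\ge(1+\tau)\psi(y_\tau)$, that is, wherever $\int_{y_\tau}^{x_\tau}\mu\ge2\operatorname{artanh}\tau$. By convexity, and since $\mu(1)>0.525$ and $\mu'(1)<-0.199$,
$$\int_{y_\tau}^{x_\tau}\mu\ \ge\ 4\tau\mu(1-\tau^2)\ \ge\ 2\tau(1.05+0.398\tau^2).$$
The function $\tau^{-1}\operatorname{artanh}\tau$ is convex in $\tau^2$. It lies below $1.05+0.398\tau^2$ at $\tau=0$ and at $\tau=0.7$, where the two values are $1.239$ and $1.245$. This proves (S.4) on $[0,0.7]$.

On $[0.7,0.8]$, the product in (S.4) is at most $\bar\Phi(1.91)\bar\Phi(-1.24)<0.0251$. On $[0.8,1]$, it is at most $\bar\Phi(1.96)<0.0251$.

*Conclusion.* Suppose $\bar\Phi(x)\bar\Phi(y)>\bar\Phi(1)^2$, and by symmetry assume $x\ge y$. Then $x<2$. We have $x\le x_\tau$ and $y\le y_\tau$ for some $\tau$: take $\tau=0$ if $x\le1$, and otherwise solve $x_\tau=x$ and use (S.4). Moreover,
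$$2-(u_1x_\tau+u_2y_\tau)(u_1+u_2)=\{(1-\tau)u_1-(1+\tau)u_2\}^2\ge0.$$
Thus the open set $\{\bar\Phi(x)\bar\Phi(y)>\bar\Phi(1)^2\}$ lies in the half-plane $u_1x+u_2y\le2/(u_1+u_2)$, and hence in its interior. □

## S.2 Proof of Theorem 4.1

Let $\mathcal L$ be the event that a cutoff below $s$ is reported, and $\mathcal R$ the event that one above $t$ is reported. Then $\mathcal L\subset\{\hat s<s\}$ and $\mathcal R\subset\{\hat t>t\}$. By independence of $\hat s$ and $\hat t$,
$$\mathrm{error}\le P(\mathcal L,\ \hat t\le t)+P(\mathcal R,\ \hat s\ge s)+\alpha_1\alpha_2. \tag{S.5}$$
This holds for both unadjusted procedures, whether or not $s\le t$.

Let $-\gamma_1$ be a subgradient of the convex function $-\log G$ at $s$. Let $\gamma_2$ be a subgradient of $-\log(1-F)$ at $t$. Both $\gamma_i$ are positive and finite. The tangent inequality at $s$ and (S.1) give
$$P(s-\hat s>y)\le\alpha_1e^{-H_1\gamma_1y},\qquad y\ge0.$$
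On $(-\infty,t]$ the function $-\log(1-F)$ is $\gamma_2$-Lipschitz, so $\hat t$ has density at most $M_2\gamma_2$ there.

For the midpoint procedure, $\mathcal L=\{s-\hat s>|\hat t-s|\}$. Lemma S.1.2(a), with $\ell=2/(H_1\gamma_1)$, yields
$$P(\mathcal L,\ \hat t\le t)\le\alpha_1\,\mathbb E\big[e^{-H_1\gamma_1|\hat t-s|};\ \hat t\le t\big]\le\alpha_1(1-\alpha_2)K(y_1).$$
Reflecting the line and exchanging the groups gives $P(\mathcal R,\ \hat s\ge s)\le\alpha_2(1-\alpha_1)K(y_2)$. Here
$$y_1=\frac{(1-\alpha_2)H_1\gamma_1}{2M_2\gamma_2},\qquad y_2=\frac{(1-\alpha_1)H_2\gamma_2}{2M_1\gamma_1}.$$

The unknown slopes cancel in the product. By Lemma S.1.1,
$$y_1y_2=\rho_1\rho_2/4\ge3.27^2/4>8/3.$$
Lemma S.1.2(b) and (S.5) now bound the error by
$$\max\{\alpha_1(1-\alpha_2),\ \alpha_2(1-\alpha_1)\}+\alpha_1\alpha_2=\max(\alpha_1,\alpha_2).\qquad∎$$

## S.3 Proof of Theorem 4.2

Decrease $p_0$ and increase $q_0$ until $\alpha_1=\alpha_2=\alpha$. This leaves the procedure unchanged and can only increase its error.

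**Step 1: bounds on the probability scale.** Put $B_1=M_1/(1-p_0)$, $B_2=M_2/q_0$ and $\kappa=4.9B_1/(1-\alpha)$. On the event $\{\hat t\le t\}$, the variable $F(\hat t)$ has density at most $B_2$. Let $S=G(s)-G(\hat s)$. By (S.1) and Lemma S.1.1,
$$P(S>y)\le\alpha e^{-H_1y/(1-p_0)}\le\alpha e^{-\kappa y},\qquad y\ge0. \tag{S.6}$$

Evaluate $w$ and $\omega$ of Lemma S.1.1 at $x_1$. Since $\alpha e^{w^2/2}=M_1/H_1\le1$, the lower bound in (S.3) gives $e^{-\omega}-1+\omega\le1/15$. Hence $\omega\le0.4$. By (S.2),
$$\frac{2p_0\kappa}{k-1}\le\frac{9.8\,e^{\omega}}{0.975\sqrt{2\pi V_1}}\le\frac35. \tag{S.7}$$

**Step 2: a common slope.** Let $r$ be the supremum of the slopes $F(I)/G(I)$ over intervals $I=(c,c']$ with $c\le s$ and $c'\le t$. These intervals satisfy $F(I)\le rG(I)$. By Assumption 4.2, the intervals with $c\ge s$ and $c'\ge t$ satisfy $F(I)\ge rG(I)$. Taking long intervals of each kind shows that $0<r<\infty$.

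**Step 3: the conditional error.** Put $v_0=F(\min(s,t))$. We show that $P(\mathcal L\mid\hat t=c)\le\alpha\,q(F(c))$ for $c\le t$, where
$$q(v)=\begin{cases}e^{-\kappa(v_0-v)/r},&v\le v_0,\\ e^{-\kappa(v-v_0)/(2r)},&v\ge v_0.\end{cases}$$

If $c\le s$, a report requires $\hat s<c$. Step 2 gives $G(s)-G(c)\ge\{v_0-F(c)\}/r$, so the claim follows from (S.6).

Now let $s<c\le t$, and put $y=G(c)-G(s)\le p_0$. By Step 2, $y\ge\{F(c)-v_0\}/r$. It therefore suffices to prove the bound $\alpha e^{-\kappa y/2}$, which is trivial if $y=0$. Assume $y>0$, and condition also on a value of $\hat s<s$ with $S\le y$.

The $k-1$ non-diseased values above $\hat s$ and the $l-1$ diseased values below $\hat t$ are independent draws from the corresponding truncated laws. Suppose that $J$ of them fall in $(\hat s,\hat t)$. Given which ones do, each lies below $s$ independently, with probability at most $\beta=S/(S+y)\le1/2$. The probability equals $\beta$ for a non-diseased value. For a diseased value, the bound follows from Assumption 4.2 applied to $(\hat s,s]$ and $(s,c]$.

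The median is below $s$ if more than half of these $J$ values are, or if exactly half are and the coin picks the lower middle observation. This has probability at most
$$\frac12\sum_{i=0}^J\binom Ji\min\{\beta^i(1-\beta)^{J-i},\ \beta^{J-i}(1-\beta)^i\}\le\frac12\big\{2\sqrt{\beta(1-\beta)}\big\}^J.$$
The non-diseased values contribute a $\mathrm{Bin}\{k-1,(S+y)/(p_0+S)\}$ count to $J$. Averaging over this count, and using $S\le p_0$ and (S.7), we get
$$P(\mathcal L\mid\hat s,\hat t)\le\frac12\Big\{1-\frac{(\sqrt y-\sqrt S)^2}{p_0+S}\Big\}^{k-1}\le\frac12\exp\Big\{-\frac53\kappa(\sqrt y-\sqrt S)^2\Big\}.$$

For $S>y$ we use the bound $1$. The combined bound is nondecreasing in $S$. By (S.6), conditionally on $\hat s<s$, the variable $\kappa S$ is stochastically smaller than a standard exponential. Lemma S.1.3, applied at $\kappa y$, gives the required bound $\alpha e^{-\kappa y/2}$.

**Step 4: combination.** Lemma S.1.2(a), with $\ell=3r/\kappa$, gives
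$$P(\mathcal L,\ \hat t\le t)\le\alpha(1-\alpha)K\Big(\frac{4.9B_1}{3rB_2}\Big).$$
Reflecting the line and exchanging the groups turns the second inequality of Step 2 into the first, with $1/r$ in place of $r$. Hence
$$P(\mathcal R,\ \hat s\ge s)\le\alpha(1-\alpha)K\Big(\frac{4.9\,rB_2}{3B_1}\Big).$$
The two arguments of $K$ have product $4.9^2/9>8/3$. By Lemma S.1.2(b) and (S.5), the error is at most $\alpha(1-\alpha)+\alpha^2=\alpha$. ∎

## S.4 Proof of Theorem 4.3

Since $\alpha\le0.05$, we have $\zeta\ge1$. Define $d(c)$ as $Z(c)$ with the true rates in place of the empirical ones. A cutoff is acceptable if and only if both entries of $d(c)$ are nonnegative.

Put $\epsilon=(Z_1(s),Z_2(t))$. Its entries are independent standardized binomials, whose laws do not depend on $(F,G)$. Its law converges to $N(0,I_2)$ uniformly over convex sets [14].

Let $\mathcal G$ be the event that, for $i=1,2$,
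$$|\epsilon_i|\le L/2,\qquad\text{and}\qquad |Z_i(c)-d_i(c)-\epsilon_i|\le N^{-1/5}\ \text{ whenever }|d_i(c)|\le4L.$$
After the probability integral transform, the second condition concerns the oscillation of a uniform empirical process on a fixed interval of length $O(LN^{-1/2})$. By Doob's inequality, this oscillation is $O_P(L^{1/2}N^{-1/4})$. Thus $P(\mathcal G)\to1$ uniformly in $(F,G)$.

**Validity.** We work on $\mathcal G$ with $N$ large. The implied constants do not depend on $(F,G)$. A report in step 1 is acceptable, because $Z_i(c_0)>\epsilon_i$ for both $i$ forces $s<c_0<t$.

Suppose that step 2 reports. The jumps of $Z$ are $O(N^{-1/2})$. Hence $D\le2L$, and $|Z_i(c_a)|\le3L+1$ for $|a|\le2L$. By monotonicity, $|d_i(c_a)|\le4L$, and so
$$d(c_a)=Z(c_a)-\epsilon+O(\eta),\qquad |a|\le2L. \tag{S.8}$$

Let $\Gamma(a)$ be the unique point on the curve $d$ whose first entry minus its second equals $a$. The map $\Gamma$ is 1-Lipschitz. Let $u^0\cdot z=\delta^0$ be the line through $\Gamma(-1)$ and $\Gamma(1)$, where $u^0$ is a nonnegative unit vector. This line is not random.

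Apply (S.8) and the check in step 2 at $a=\pm1+\epsilon_1-\epsilon_2$. This gives $\Gamma(\pm1)=O(L)$ and $u\cdot\Gamma(\pm1)=D-u\cdot\epsilon+O(\eta)$. Consequently
$$u=u^0+O(\eta),\qquad D=\delta^0+u^0\cdot\epsilon+O(\eta L).$$

The reported cutoff satisfies
$$Z(\hat c)=\frac{2\zeta}{u_1+u_2}(1,1)+(D-2\zeta)u+O(\eta).$$
Indeed, both sides have the same values of $z_1-z_2$ and $u\cdot z$ up to $O(\eta)$, and these two linear forms have determinant $u_1+u_2\ge1$.

Put $x=2\zeta-\delta^0$, $\xi_1=u^0\cdot\epsilon$, $\xi_2=u_2^0\epsilon_1-u_1^0\epsilon_2$ and $A=2\zeta/(u^0_1+u^0_2)$. By (S.8),
$$d(\hat c)=\big(A-u_1^0x-u_2^0\xi_2,\ \ A-u_2^0x+u_1^0\xi_2\big)+O(\eta L).$$
So, for a deterministic $\theta=O(\eta L)\to0$, an error in step 2 implies one of the two events
$$\{\xi_1\ge x-\theta,\ \ u_1^0x+u_2^0\xi_2\ge A-\theta\},\qquad \{\xi_1\ge x-\theta,\ \ u_2^0x-u_1^0\xi_2\ge A-\theta\}.$$

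Both events are convex sets in $\epsilon$. Up to a uniform $o(1)$, we may therefore take $\xi_1$ and $\xi_2$ to be independent standard normals. Let $y$ satisfy $u_1^0x+u_2^0y\ge A-\theta$. Then Lemma S.1.4 applies to $(x+\theta,y+\theta)$, and gives
$$\bar\Phi(x-\theta)\bar\Phi(y)\le\bar\Phi(\zeta)^2+2\theta=\alpha/2+2\theta.$$
Letting $y$ decrease to the infimum of such values bounds the first event, which is empty if there is no such $y$. The second event is symmetric. The error is thus at most $\alpha+o(1)$, uniformly in $(F,G)$.

**Power.** Along a regular sequence, for $|c-s_N|=O(LN^{-1/2})$,
$$d(c)=\Big(\frac{c-s_N}{\sigma_1},\ \frac{t_N-c}{\sigma_2}\Big)+O(L^2N^{-1/2}).$$
Hence the arc of $d$ with $|d_1-d_2|\le3L+1$ lies within $O(L^2N^{-1/2})$ of a line $\bar u\cdot z=\delta_N$. Here $\bar u=(\sigma_1,\sigma_2)/\sqrt{\sigma_1^2+\sigma_2^2}$ and $\delta_N\to\delta$. On this arc $|d_i|\le4L$ for large $N$.

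On $\mathcal G$, the arc contains $d(c_a)$ for all $|a|\le2L$. The points $Z(c_a)$ therefore lie within $O(N^{-1/5})$ of the line $\bar u\cdot z=\delta_N+\bar u\cdot\epsilon$. So step 1 does not report, the linearity check succeeds, and $D=\delta+\bar u\cdot\epsilon+o(1)$. The power is $P(D\ge2\zeta)+o(1)$, which tends to $\Phi(\delta-2\zeta)$. ∎

## S.5 Proof of Theorem 4.4

**Reduction to a normal experiment.** Take $g_0=1$, and choose $f_0$ so that $\sigma_1/\sigma_2\to1$. For $(a,b)\in\mathbb R^2$ and large $N$, define two piecewise uniform laws.

- $G_N$ puts mass $p_0+a\sigma_1$ on $(0,p_0)$ and the rest on $(p_0-1,0)$.
- $F_N$ puts mass $q_0+bf_0\sigma_2$ on $(0,q_0/f_0)$ and the rest on $((q_0-1)/f_0,0)$.

Then $s_N/\sigma_1\to a$ and $t_N/\sigma_1\to b$. The sequence is regular and balanced, with margin $(b-a)/\sqrt2$.

The two counts of observations above zero are sufficient. These binomial experiments are locally asymptotically normal, with limit experiment $N((a,b),I_2)$.

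Regard $\hat c/\sigma_1$ as taking values in $[-\infty,\infty]$ together with an isolated point for "no report". By compactness and Le Cam's third lemma, there is a subsequence along which it converges in law for every $(a,b)$. The asymptotic representation theorem [15, Theorems 9.3 and 9.4] states that such limit laws are those of one randomized decision $T$ in the limit experiment. The powers converge to the power of $T$. By the portmanteau theorem, $T$ reports a value outside $[a,b]$ with probability at most $\alpha$.

**The normal bound.** Put $\Delta=(b-a)/\sqrt2$ and $\vartheta=(a+b)/\sqrt2$. After a rotation, we observe independent variables $W_1\sim N(\Delta,1)$ and $W_2\sim N(\vartheta,1)$. A report is correct if and only if $|\sqrt2T-\vartheta|\le\Delta$.

Give $\vartheta$ the prior $N(0,\tau^2)$, and let $\pi(\Delta)$ be the power averaged over this prior. Given the observations and the randomization, $\vartheta$ is normal with variance $v^2=\tau^2/(1+\tau^2)$. So at $\Delta=\zeta$, any report is wrong with conditional probability at least $2\bar\Phi(\zeta/v)$. Hence
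$$\pi(\zeta)\le\frac{\alpha}{2\bar\Phi(\zeta/v)},$$
and the right side tends to $\bar\Phi(\zeta)$ as $\tau\to\infty$.

Under the prior, $W_2$ is independent of $W_1$, and its law does not depend on $\Delta$. Therefore $\pi$ is the power function of a randomized test based on $W_1$. For $\delta\ge\zeta$, the Neyman–Pearson lemma gives
$$\pi(\delta)\le\Phi\big\{\delta-\zeta+\Phi^{-1}(\pi(\zeta))\big\}<\Phi(\delta-2\zeta)+\varepsilon$$
once $\tau$ is large. Some value of $\vartheta$ has power at most this average. The corresponding $(a,b)$ gives the required sequence. ∎
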